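# The smallest risk of a minimax estimator of a continuous distribution function under entropy loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous distribution function $F$ on $(0,1)$ is estimated from $n$ observations under the entropy loss $L(F,d)=\int (F/d-\ln(F/d)-1)\,dF$. The best invariant estimator is known to be minimax, with constant risk $r_n\sim \ln n/(2n)$. We prove that the infimum of the risks of all minimax estimators at a given continuous and strictly increasing $F_0$ is asymptotic to $2e^{-2}/(n\ln n)$. We also prove that any estimator based on all but a specified vanishing fraction of the sample is matched in risk by an exactly minimax estimator, up to $o(r_n)$, uniformly over every bounded Hölder class of distribution functions.

## 1. Introduction

Aggarwal (1955) found the best estimators of a continuous distribution function among those invariant under increasing transformations. Their minimaxity for weighted Cramér–von Mises and related losses was established by Yu and Chow (1991) and Yu (1992). Mohammadi and van Zwet (2002) treated the entropy loss

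$$L(F,d)=\int l(F(t),d(t))\,dF(t),\qquad l(x,y)=\frac xy-\ln\frac xy-1, \tag{1.1}$$

and the binomial-entropy loss

$$L_2(F,d)=n\int\Big\{F\ln\frac Fd+(1-F)\ln\frac{1-F}{1-d}\Big\}\,dF. \tag{1.2}$$

For both losses they showed that the best invariant estimator $d_0$ equals $(i+1)/(n+2)$ at a point with $i$ observations to its left, and that it is minimax for every $n$. Jafari Jozani et al. (2014) give minimax theorems for further losses.

A best invariant estimator need not be the only minimax one. Brown (1988) dominated $d_0$ under squared error loss; see also Yu (1989). His estimator stays within $O(1/n)$ of $d_0$ and saves a vanishing fraction of the risk. The gains from smoothing under quadratic losses are also of second order (Reiss 1981, Golubev and Levit 1996).

There is a reason to expect more under (1.1). The risk of $d_0$ is $r_n\sim\ln n/(2n)$, and it is spread evenly over about $\ln n$ scales of the left tail. The problem thus resembles one with about $\ln n$ parameters, where shrinkage can gain much (James and Stein 1961; for entropy loss, Ghosh and Yang 1988). On the other hand, Lemma 3.3 of Mohammadi and van Zwet says that an estimator whose risk is everywhere finite must be bounded away from zero. It can therefore never follow $F$ all the way into the tail.

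In this paper we ask how small the risk of a minimax estimator can be at a given distribution. Questions of this type go back to Hodges and Lehmann (1952) and Bickel (1983), but we know of no earlier result for (1.1). The answer, for every continuous and strictly increasing distribution function $F_0$ on $[0,1]$, is

$$\inf\{R(F_0,d): d\text{ is minimax}\}\sim\frac{2e^{-2}}{n\ln n},\qquad n\to\infty. \tag{1.3}$$

Thus $d_0$ can be improved at $F_0$ by a factor of order $(\ln n)^2$, and by no larger order, without the risk exceeding $r_n$ at any continuous $F$. The constant comes from a mass $2/n$ far to the left, which the sample misses with probability close to $e^{-2}$. Under (1.2), by contrast, the factor remains bounded.

The gain is not confined to one distribution. Given any estimator that uses all but a fraction $(\ln n)^{-1/8}$ of the sample, we construct an exactly minimax estimator that does as well, up to $o(r_n)$, at every Hölder continuous $F$. As an application, one sequence of minimax estimators saves asymptotically at least two thirds of the risk whenever $F$ has a continuously differentiable density on $[0,1]$ that is positive at $0$. In these statements minimaxity is exact, but the gains are asymptotic. We make no claim about their size at moderate $n$.

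In Section 2 we write (1.1) as a quadratic loss and derive the lower bound in (1.3). In Section 3 we dominate $d_0$ by a small margin, which later absorbs the errors of a preliminary test. Section 4 provides the test, and Section 5 contains the main theorems.

## 2. A quadratic form of the loss and a lower bound

Let $\Theta$ be the class of continuous distribution functions on $[0,1]$ with $F(0)=0$ and $F(1)=1$. Let $\mathscr A$ be the class of nondecreasing functions from $(0,1)$ into $[0,1]$. We observe a sample $\mathbf X=(X_1,\dots,X_n)$ from $F\in\Theta$, with empirical distribution function $F_n$ and order statistics $Y_1,\dots,Y_n$. Put $Y_j=0$ for $j\le0$ and $Y_j=1$ for $j>n$.

An estimator is a measurable function $d(\mathbf X,t)$ with $d(\mathbf X,\cdot)\in\mathscr A$. Its risk under (1.1) is $R(F,d)=E_FL(F,d)$, where $l(x,0)=\infty$. The best invariant estimator is

$$d_0(t)=\frac{i}{n+2},\qquad Y_{i-1}\le t<Y_i,\quad i=1,\dots,n+1.$$

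Let $T$ be a further observation. Its rank among $X_1,\dots,X_n,T$ is uniformly distributed, and $d_0(T)$ is the conditional expectation of $F(T)$ given this rank. Hence

$$r_n=R(F,d_0)=1+\frac{\ln (n+1)!}{n+1}-\ln(n+2)=\frac{\ln n}{2n}+O\Big(\frac1n\Big). \tag{2.1}$$

By Theorem 3.2 of Mohammadi and van Zwet (2002), the minimax risk is $r_n$, both over $\Theta$ and over its absolutely continuous members. So $d$ is *minimax* if and only if $R(F,d)\le r_n$ for all $F\in\Theta$.

The quantile function of $d\in\mathscr A$ is $q(v)=\sup\{t:d(t)<v\}$, $0<v\le1$, with $\sup\emptyset=0$. Every nondecreasing $q:(0,1]\to[0,1]$ agrees almost everywhere with the quantile function of $d(t)=\sup\{v:q(v)\le t\}$. We may therefore specify an estimator by giving $q$.

The first lemma follows from the mixture representation of Bregman losses (Schervish 1989, Ehm et al. 2016).

**Lemma 2.1.** *If $F\in\Theta$ and $d\in\mathscr A$ has quantile function $q$, then*

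$$L(F,d)=\frac12\int_0^1\Big(\frac{F(q(v))}{v}-1\Big)^2dv. \tag{2.2}$$

*Proof:* For $0<x\le1$ and $0\le y\le1$,

$$l(x,y)=\int_x^y\frac{v-x}{v^2}\,dv=\int_0^1\big\{(v-x)_+1(y\ge v)+(x-v)_+1(y<v)\big\}\frac{dv}{v^2}. \tag{2.3}$$

Take $x=F(T)$ and $y=d(T)$, and write $H=F(q(v))$. Almost surely, $d(T)<v$ if and only if $F(T)<H$. As $F(T)$ is uniform, the expression in braces has expectation

$$\int_H^1(v-u)_+du+\int_0^H(u-v)_+du=\tfrac12(H-v)^2.$$

Now apply Fubini's theorem. $\square$

The next lemma is a quantitative counterpart of Lemma 3.3 of Mohammadi and van Zwet.

**Lemma 2.2.** *Let $F_0\in\Theta$, let $d$ be an estimator with $R_0=R(F_0,d)$, and let $2R_0<\varepsilon<1$. If $G_b$ denotes the uniform distribution on $(0,b)$, then*

$$\sup_{0<b<1}R\big((1-\varepsilon)F_0+\varepsilon G_b,\,d\big)\ge\frac{(1-\varepsilon)^n}{2}\int_{2R_0}^{\varepsilon}\Big(\frac\varepsilon v-1\Big)^2dv. \tag{2.4}$$

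*Proof:* Put $\pi(v)=P_{F_0}(q(v)>0)$ and $k(v)=(\varepsilon/v-1)^2$. The integrand in (2.2) equals $1$ when $q(v)=0$, so $\int_0^1(1-\pi)\le2R_0$.

Let $F=(1-\varepsilon)F_0+\varepsilon G_b$. The law of $\mathbf X$ under $F$ is at least $(1-\varepsilon)^n$ times its law under $F_0$, and $q(v)\ge b$ implies $F(q(v))\ge\varepsilon$. Hence

$$2R(F,d)\ge(1-\varepsilon)^n\int_0^\varepsilon k(v)P_{F_0}(q(v)\ge b)\,dv.$$

As $b\downarrow0$, the integral increases to $\int_0^\varepsilon k\pi$. Since $k$ decreases on $(0,\varepsilon)$ and $\int(1-\pi)\le 2R_0$, this is at least $\int_{2R_0}^\varepsilon k$. $\square$

## 3. Dominating the best invariant estimator

Brown (1988) used the position of the observations relative to one fixed point. We adapt his idea to (1.1) and use all dyadic points at once. That distances between points carry information about their ranks is also exploited, in other problems, by Jakobsen et al. (2015) and Gravin et al. (2022).

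For $0<x<y<1$, let $\kappa(x,y)$ be the least $k\ge1$ such that $(x,y]$ contains a multiple of $2^{-k}$. Put $w(x,y)=1/\kappa(x,y)$ and $w(x,x)=0$. If $x<y<z$, then $\kappa(x,z)$ is the smaller of $\kappa(x,y)$ and $\kappa(y,z)$. These two numbers differ, because there is an even multiple of $2^{-k}$ between any two odd ones. (This fact is familiar from the stepping-up argument of Erdős et al. 1965.) Therefore

$$2w(x,z)-w(x,y)-w(y,z)=|w(x,y)-w(y,z)|\ge\tfrac12w(x,z)^2. \tag{3.1}$$

For an ordered vector $\mathbf x=(x_1,\dots,x_{n+1})$, put $\omega_j(\mathbf x)=j^{-2}w(x_j,x_{j+1})$ if $1\le j\le n$, and $\omega_j=0$ otherwise. Define

$$b_j=-\omega_j+2\omega_{j-1}-\omega_{j-2},\qquad h_i=b_i-b_{i+1}=\omega_{i+1}-3\omega_i+3\omega_{i-1}-\omega_{i-2}.$$

For $Y_{i-1}\le t<Y_i$, let $\mathbf x=(Y_1,\dots,Y_{i-1},t,Y_i,\dots,Y_n)$ and

$$d_1(t)=\frac{d_0(t)}{1-\varepsilon_0\,i\,h_i(\mathbf x)},\qquad\varepsilon_0=\frac1{2304}.$$

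Write $\gamma(F)=r_n-R(F,d_1)$.

**Lemma 3.1.** *For every $n\ge1$, $d_1$ is an estimator and $|d_1-d_0|\le1/(31(n+2))$. If $F\in\Theta$, $a\in(0,1)$ is a multiple of $2^{-D}$, and $M\sim\mathrm{Bin}(n+2,F(a))$, then*

$$\gamma(F)\ge\frac{E\{M^{-2}1(1\le M\le n+1)\}}{9216\,(n+1)D^2}. \tag{3.2}$$

*Proof:* Any nonzero $\omega_j$ that occurs in $h_i$ has $j\ge i/3$. So $|h_i|\le72/i^2$ and $|\varepsilon_0ih_i|\le1/(32i)$, which gives the bound on $|d_1-d_0|$. It follows that $0<d_1<1$ and that $d_1$ jumps upward at each observation. Within $[Y_{i-1},Y_i)$, only $\omega_i$ and $\omega_{i-1}$ depend on $t$, the first being nonincreasing and the second nondecreasing. Thus $h_i$ and $d_1$ are nondecreasing there.

Let $I$ be the rank of $T$ among $X_1,\dots,X_n,T$. Since $-\ln(1-y)\le y+y^2$ for $|y|\le1/2$,

$$\gamma(F)\ge\varepsilon_0E\big[h_I\{(n+2)F(T)-I\}\big]-\varepsilon_0^2E[I^2h_I^2]. \tag{3.3}$$

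Take one more observation $X'$. In (3.3) we may replace $F(T)$ by $1(X'<T)$. Let $z_1<\dots<z_{n+2}$ be the ordered values of $X_1,\dots,X_n,T,X'$, let $X'=z_J$, and let $\mathbf z^j$ be the vector $\mathbf z$ with $z_j$ deleted. Given $\mathbf z$, the pair $(I,J)$ is uniform on $\{1,\dots,n+1\}\times\{1,\dots,n+2\}$. Moreover $\mathbf x=\mathbf z^J$, and $X'<T$ if and only if $J\le I$.

Because $\sum_{j=1}^{n+2}b_j=0$, summation by parts gives

$$\sum_{i=1}^{n+1}\{(n+2)1(j\le i)-i\}h_i=(n+2)b_j.$$

The first expectation in (3.3) therefore equals

$$\frac1{n+1}E\sum_{j=1}^{n+2}b_j(\mathbf z^j)=\frac1{n+1}E\sum_{j=1}^n\frac{2w(z_j,z_{j+2})-w(z_j,z_{j+1})-w(z_{j+1},z_{j+2})}{j^2}.$$

By (3.1), this is at least $\Gamma/(2(n+1))$, where $\Gamma=E\sum_{j=1}^nj^{-2}w(z_j,z_{j+2})^2$.

For the second expectation, use $h_i^2\le8(\omega_{i+1}^2+3\omega_i^2+3\omega_{i-1}^2+\omega_{i-2}^2)$ and $i\le 3j$ to get $\sum_i i^2h_i^2\le576\sum_jj^2\omega_j^2$. As $z_j\le x_j\le x_{j+1}\le z_{j+2}$, we obtain $E[I^2h_I^2]\le576\,\Gamma/(n+1)$. Hence $\gamma(F)\ge\Gamma/(9216(n+1))$.

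Finally, let $M$ be the number of $z_j$ below $a$. If $1\le M\le n+1$ and $j=\min(M,n)$, then $a\in(z_j,z_{j+2}]$. The $j$th term of $\Gamma$ is then at least $M^{-2}D^{-2}$. $\square$

From now on $n$ is large, $c$ and $C$ are positive constants that do not depend on $n$ or $F$, and

$$\lambda=\ln n,\quad\rho=\frac\lambda{2n},\quad\eta=\lambda^{-1/8},\quad m=\lceil\eta n\rceil,\quad n'=n-m,\quad\theta=\frac{\lambda^4}m,\quad D=\lceil2\lambda^2\rceil.$$

A quantity is called *negligible* if it is $O(\lambda^{-k})$ for every $k$, uniformly in $F$ and in any other function on which it depends.

Let $\hat F$ be the empirical distribution function of the last $m$ observations. Call the multiples of $2^{-D}$ in $(0,1)$ grid points, and put

$$S=\{\theta\le\hat F(a)\le3\theta\text{ for some grid point }a\}.$$

Suppose that

$$F(t)-F(s)\le1/n\quad\text{whenever }0\le t-s\le e^{-\lambda^2}. \tag{3.4}$$

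Then some grid point has $3\theta/2\le F(a)\le5\theta/2$, so $P_F(S^c)$ is negligible by Chernoff's bound. Every bounded Hölder class of distribution functions satisfies (3.4) for large $n$.

**Lemma 3.2.** *Let $\bar d$ be an estimator whose loss never exceeds $n^2$, and let $B\subset S$ be an event determined by the sample. Suppose that*

$$E_F\big[\{L(F,\bar d)-L(F,d_1)\}1(B)\big]\le\frac1{n\lambda^{15}}\quad\text{for all }F\in\Theta. \tag{3.5}$$

*If $n$ exceeds an absolute constant, the estimator $d^*$ that equals $\bar d$ on $B$ and $d_1$ off $B$ is minimax.*

*Proof:* We must show that the left side of (3.5) is at most $\gamma(F)$.

Suppose first that some grid point has $\theta/2\le F(a)\le6\theta$. In (3.2) we then have $P(1\le M\le\lambda^5)\ge1/2$. So $\gamma(F)\ge c/(n\lambda^{14})$, and (3.5) suffices.

Otherwise, take any grid point $a$ and put $p=F(a)$. Since $\binom mk\le m^2\binom{m-2}{k-1}$ for $1\le k<m$, Chernoff's bound yields

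$$P(\theta\le\hat F(a)\le3\theta)\le m^2p(1-p)\,P\big(\lambda^4-1\le\mathrm{Bin}(m-2,p)\le3\lambda^4\big)\le n^2p(1-p)e^{-c\lambda^4}.$$

By (3.2), $p(1-p)\le Cn^3D^2\gamma(F)$. Summing over the grid, we find

$$P_F(S)\le C2^Dn^5D^2e^{-c\lambda^4}\gamma(F)\le n^{-2}\gamma(F).$$

The left side of (3.5) is at most $n^2P_F(S)$, which completes the proof. $\square$

## 4. Estimating the loss

We work in $L^2((\theta,1),v^{-2}dv)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and write $\iota(v)=v$. For random variables, $\|\xi\|_p=(E|\xi|^p)^{1/p}$.

If $H$ is nondecreasing with values in $[0,1]$ and $0<\zeta\le2$, then

$$\|H-\iota\|^2<\zeta^3\theta/32\quad\text{implies}\quad H(v)\le(1+\zeta)v\ \text{ for all }v\ge\theta. \tag{4.1}$$

Indeed, if the conclusion fails at $v$, then $H-\iota\ge\zeta v/2$ on $[v,(1+\zeta/2)v]$, and we integrate over this interval.

We also use the standard moment bound for the uniform order statistics $Z_1,\dots,Z_k$,

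$$\|Z_j-j/(k+1)\|_p\le C_p\sqrt j/k, \tag{4.2}$$

and the following form of Talagrand's inequality.

**Theorem 4.1** (Klein and Rio 2005, Theorems 1.1 and 1.2). *Let $X_1,\dots,X_k$ be independent and identically distributed, and let $\mathscr F$ be a countable class of measurable functions with $Ef(X_1)=0$ and $|f|\le b$. Put $Z=\sup_{f}\sum_if(X_i)$ and $V=k\sup_f\operatorname{Var}f(X_1)+2bEZ$. Then for $x>0$,*

$$P(|Z-EZ|\ge x)\le2\exp\{-x^2/(2V+3bx)\}.$$

**Lemma 4.1.** *Let $q:(0,1]\to[0,1]$ be a fixed nondecreasing function such that $H=F\circ q$ satisfies $H(v)\le4v$ for $v\ge\theta$. Let $F_k$ be the empirical distribution function of $k\ge m$ observations, and put*

$$\Delta=\sqrt k\,(F_k\circ q-H),\qquad\mu=E\|\Delta\|^2=\int_\theta^1H(1-H)\,v^{-2}dv.$$

*Then $\mu\le4\lambda$, and for every unit vector $u$ and $0<x\le\lambda$,*

$$P\big(\big|\|\Delta\|-\sqrt\mu\big|>x\big)+P(|\langle\Delta,u\rangle|>x)\le Ce^{-cx^2}.$$

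*Proof:* Clearly $\mu\le4\ln(1/\theta)\le4\lambda$. The vector $\Delta$ is a sum of $k$ independent centred vectors of norm at most $(k\theta)^{-1/2}\le\lambda^{-2}$. Its covariance function lies between $0$ and $4\min(v,v')$. With $f(v)=|u(v)|/v$,

$$\operatorname{Var}\langle\Delta,u\rangle\le4\iint\frac{f(v)f(v')}{\max(v,v')}\,dv\,dv'\le16\int f^2=16,$$

by Schur's test with the function $v^{-1/2}$.

Apply Theorem 4.1 once to the single vector $u$ and once to a countable dense set of unit vectors. In both cases $b=\lambda^{-2}$ and $V\le20$. This gives the asserted bounds with $E\|\Delta\|$ in place of $\sqrt\mu$. It also gives $\operatorname{Var}\|\Delta\|\le C$, so that $|\sqrt\mu-E\|\Delta\||\le C$. $\square$

When $H=\iota$, the value of $\mu$ is

$$\mu_0=\int_\theta^1\frac{1-v}v\,dv=\lambda-O(\ln\lambda),\qquad \mu_0\le\lambda.$$

Write $\Lambda=L(F,d_1)$, and let $q_1$ be the quantile function of $d_1$.

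**Lemma 4.2.** *Uniformly in $F\in\Theta$, the following hold.*

*(a) $q_1(v)=0$ for $v\le1/(2n)$, and $\|F(q_1(v))-v\|_p\le C_p\sqrt{v/n}$ for $v>1/(2n)$. Consequently $\|\Lambda\|_p\le C_p\rho$.*

*(b) The event $N_0=\{\Lambda<(1-\eta)\rho\}$ has negligible probability.*

*Proof:* By Lemma 3.1, $d_1\ge1/(2n)$ and $|d_1-F_n|\le2/n$. Thus $Y_{k-3}\le q_1(v)\le Y_{k+2}$ with $k=\lceil nv\rceil$. Part (a) follows from (4.2), (2.2) and Minkowski's inequality.

For (b), let $G_n$ be the empirical distribution function of the $F(X_i)$, and put $\tilde d=d_1\circ F^{-1}$. Then $\Lambda=\int_0^1l(u,\tilde d(u))\,du$ and $\sqrt n\|\tilde d-G_n\|\le2(n\theta)^{-1/2}\le1$. Apply Lemma 4.1 to $G_n$ with $x=\lambda^{1/4}$. Outside an event of negligible probability,

$$n\|\tilde d-\iota\|^2=\lambda+O(\lambda^{3/4}).$$

In that case (4.1) gives $\tilde d(u)\le(1+\lambda^{-1/4})u$ for $u\ge\theta$. By (2.3), $l(u,y)\ge(y-u)^2/(2\max(u,y)^2)$. Hence $\Lambda\ge(1-O(\lambda^{-1/4}))\rho$. $\square$

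For a nondecreasing $q:(0,1]\to[0,1]$, define

$$A(q)=\tfrac12\|F\circ q-\iota\|^2,\qquad\hat A(q)=\tfrac12\|\hat F\circ q-\iota\|^2-\frac{\mu_0}{2m}.$$

Thus $A(q)$ is the part of the loss (2.2) that comes from $v>\theta$, and $\hat A(q)$ estimates it from the last $m$ observations. Let

$$N(q)=\big\{|\min(\hat A(q),\rho)-\min(A(q),\rho)|>\eta\rho\big\}.$$

**Lemma 4.3.** *The quantity $(1+nA(q))\,P_F(N(q))$ is negligible, uniformly in $F\in\Theta$ and in nonrandom $q$.*

*Proof:* Write $A=A(q)$, $\hat A=\hat A(q)$, $H=F\circ q$ and $\delta=H-\iota$. Take $\Delta$ and $\mu$ as in Lemma 4.1, with $k=m$.

Suppose first that $A\le\lambda^3/n$. Then $\|\delta\|^2<\theta/4$, so $H(v)\le3v$ for $v\ge\theta$ by (4.1). Also

$$|\mu-\mu_0|\le\int_\theta^1|\delta|v^{-2}dv\le\|\delta\|\theta^{-1/2}\le1.$$

We have

$$2(\hat A-A)=\frac2{\sqrt m}\langle\Delta,\delta\rangle+\frac{\|\Delta\|^2-\mu_0}m.$$

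Apply Lemma 4.1 with $x=\lambda^{1/8}$. Outside an event of negligible probability,

$$|\hat A-A|\le C\Big(\lambda^{1/8}\sqrt{A/m}+\lambda^{5/8}/m\Big)\le C\lambda^{-1/4}(A+\rho).$$

For large $n$ this inequality excludes $N(q)$: if $A\le2\rho$ the error is below $\eta\rho$, and if $A>2\rho$ then $\hat A>\rho$. As $nA\le\lambda^3$, the assertion follows in this case.

Now suppose that $A>\lambda^3/n$. On $N(q)$ we have $\hat A\le\rho$, and hence $\|\hat F\circ q-\iota\|^2\le2\lambda/m<\theta/4$. By (4.1), $\hat F(q(v))\le3v$ for all $v\ge\theta$. If $H(v)>4v$ for some $v\ge\theta$, this has probability at most $e^{-cm\theta}$ by Chernoff's bound. If not, Lemma 4.1 applies, and on $N(q)$

$$\|\Delta\|\ge\sqrt{2mA}-\sqrt{2\lambda}>\sqrt\mu+\lambda.$$

Either way $P_F(N(q))\le Ce^{-c\lambda^2}$. Since $A\le1/(2\theta)\le n$, the proof is complete. $\square$

## 5. Minimax estimators with small risk

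The estimators of this section treat $v\le\theta$ and $v>\theta$ separately. Let $q^-$ be nondecreasing on $(0,\theta]$ and $q$ nondecreasing on $(0,1]$. Write $q^-\oplus q$ for the nondecreasing function that equals $q^-$ on $(0,\theta]$ and $\max(q,q^-(\theta))$ on $(\theta,1]$.

Since $(\max(y,z)-v)^2\le(y-v)^2+(z-v)_+^2$, Lemma 2.1 shows that the corresponding estimator $\bar d$ satisfies

$$L(F,\bar d)\le A(q)+W, \tag{5.1}$$

where

$$W=\frac12\int_0^\theta\Big(\frac{F(q^-(v))}v-1\Big)^2dv+\frac{\{F(q^-(\theta))-\theta\}_+^3}{6\theta^2}. \tag{5.2}$$

If $q^-$ vanishes on $(0,n^{-2}]$, then (2.2) also gives $L(F,\bar d)\le n^2$.

**Theorem 5.1.** *Let $F_0\in\Theta$ be strictly increasing. Under the loss (1.1),*

$$\lim_{n\to\infty}\ n\ln n\,\inf\{R(F_0,d):d\text{ is minimax}\}=2e^{-2}.$$

*Proof:* Suppose that $d$ is minimax and that $R(F_0,d)\le K/(n\lambda)$ for a constant $K>0$. Take $\varepsilon=2/n$ in Lemma 2.2 and use

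$$\int_a^\varepsilon(\varepsilon/v-1)^2dv=\varepsilon^2/a-a-2\varepsilon\ln(\varepsilon/a)$$

with $a=2K/(n\lambda)$. We obtain $r_n\ge(2e^{-2}/K-o(1))\rho$. By (2.1), this can hold for arbitrarily large $n$ only if $K\ge2e^{-2}$. This proves the lower bound.

For the upper bound we may take $F_0$ to be uniform, because the problem is invariant under the increasing homeomorphism $F_0$. Fix $\sigma\in(0,1)$; constants may now depend on $\sigma$. Put

$$v_0=\frac{4e^{-2}}{(1-\sigma)n\lambda},\qquad v_1=\frac{\lambda^{-3/4}}n,\qquad\tau=\lambda^{1/20},$$

$$\alpha(v)=\big\lfloor(\sqrt{n'v}-\tau)_+^2\big\rfloor,\qquad\beta(v)=\big\lceil(\sqrt{n'v}+\tau)^2\big\rceil.$$

Let $Y_j'$ be the order statistics of the first $n'$ observations, with $Y_0'=0$, and define

$$q^-(v)=\begin{cases}0,&0<v\le v_0,\\ v\,1(Y_1'>v_1),&v_0<v\le v_1,\\ \operatorname{median}\big(Y'_{\alpha(v)},\,v,\,Y'_{\beta(v)}\big),&v_1<v\le\theta.\end{cases}$$

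The last line is a limited translation rule in the sense of Efron and Morris (1971). The function $q^-$ is nondecreasing. At $v_1$ this holds because $Y_1'>v_1$ implies $q^-(v)\ge v_1$ for $v>v_1$.

We first bound $E_FW$ for arbitrary $F$. The interval $(0,v_0]$ contributes $v_0/2$. For $v_0<v\le v_1$, writing $p=F(v_1)$, we have

$$E\Big(\frac{F(q^-(v))}v-1\Big)^2\le1+\frac{p^2(1-p)^{n'}}{v^2}\le1+\frac{4e^{-2}}{(n'v)^2}.$$

So $(v_0,v_1]$ contributes at most $v_1/2+2e^{-2}/(n'^2v_0)=(1-\sigma+o(1))\rho$.

For $v>v_1$, the value $F(q^-(v))$ lies between the uniform order statistics of ranks $\alpha(v)$ and $\beta(v)$. By (4.2),

$$\|F(q^-(v))-v\|_6\le C(\tau\sqrt{nv}+\tau^2)/n. \tag{5.3}$$

Hence $(v_1,\theta]$ contributes at most $C(\tau^2\ln\lambda+\tau^4\lambda^{3/4})/n=o(\rho)$. The last term of (5.2) contributes at most $C\tau^3/(n\sqrt{n\theta})=o(\rho)$. Altogether,

$$\sup_{F\in\Theta}E_FW\le(1-\sigma+o(1))\rho. \tag{5.4}$$

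Under $F_0$ the bound is much smaller. The interval $(v_0,v_1]$ now contributes $\frac12(v_1-v_0)P(Y_1'\le v_1)\le nv_1^2=o(1/(n\lambda))$. For $v>v_1$, we have $q^-(v)\ne v$ only if the number of the first $n'$ observations in $(0,v]$ is below $\alpha(v)$ or at least $\beta(v)$. By Bernstein's inequality this has probability at most $2e^{-\tau^2/2}$. By (5.3) and the Cauchy–Schwarz inequality, the last two bounds of the preceding paragraph may therefore be multiplied by $Ce^{-\tau^2/4}$. Thus

$$E_{F_0}W\le v_0/2+o(1/(n\lambda)). \tag{5.5}$$

Let $\bar d$ have quantile function $q^-\oplus\iota$, put

$$B=S\cap\{\hat A(\iota)\le\sigma\rho/2\},$$

and let $d^*$ equal $\bar d$ on $B$ and $d_1$ off $B$. The event $B$ depends only on the last $m$ observations, so it is independent of $W$. On $B\setminus N(\iota)$ we have $A(\iota)\le(\sigma/2+\eta)\rho$, and always $\Lambda\ge(1-\eta)\rho-\rho1(N_0)$. By (5.1) and (5.4), the left side of (3.5) is at most

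$$\{-\sigma/2+o(1)\}\rho P_F(B)+A(\iota)P_F(N(\iota))+\rho P_F(N_0).$$

The first term is nonpositive for large $n$. The other two are $1/n$ times a negligible quantity, by Lemmas 4.3 and 4.2. Lemma 3.2 shows that $d^*$ is minimax for large $n$.

Under $F_0$ we have $A(\iota)=0$ and (3.4) holds. Hence $B^c\subset S^c\cup N(\iota)$ has negligible probability. By (5.1), (5.5) and Lemma 4.2(a),

$$R(F_0,d^*)\le E_{F_0}W+\|\Lambda\|_2P_{F_0}(B^c)^{1/2}\le\frac{2e^{-2}+o(1)}{(1-\sigma)n\lambda}.$$

Since $\sigma$ is arbitrary, the theorem follows. $\square$

**Remark 5.1.** The proof of the lower bound uses only $\sup_FR(F,d)\le(1+o(1))r_n$. Exact minimaxity therefore costs no more at $F_0$, to first order, than asymptotic minimaxity. If $F_0$ is absolutely continuous, so are the distributions in (2.4). The theorem then also holds when minimaxity is required only over absolutely continuous $F$.

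We now replace the fixed target $F_0$ by targets computed from the data. The aim resembles that of multiple shrinkage (George 1986), but the targets are arbitrary estimators.

**Theorem 5.2.** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$ and $1\le k\le\ln n$, and let $e_1,\dots,e_k$ be estimators based on the first $n'=n-\lceil n(\ln n)^{-1/8}\rceil$ observations. Then there is an estimator $d^*$ that is minimax over $\Theta$ under (1.1) and such that*

$$R(F,d^*)\le E_F\min\{r_n,L(F,e_1),\dots,L(F,e_k)\}+\frac{Cr_n}{(\ln n)^{1/8}} \tag{5.6}$$

*for every $F\in\Theta$ that satisfies (3.4).*

*Proof:* Let $q^j$ be the quantile function of $e_j$, and write $A_j=A(q^j)$, $\hat A_j=\hat A(q^j)$ and $N_j=N(q^j)$. Put $Q=\sum_{j=1}^kA_j1(N_j)$. Conditionally on the first $n'$ observations, each $q^j$ is fixed. By Lemma 4.3, both $nE_FQ$ and $P_F(N_1\cup\dots\cup N_k)$ are negligible.

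Let $J$ be the first index that minimizes $\hat A_j$. Let $q^-$ be the restriction of $q_1$ to $(0,\theta]$, and let $\bar d$ have quantile function $q^-\oplus q^J$. Put

$$B=S\cap\{\hat A_J\le(1-3\eta)\rho\},$$

and let $d^*$ equal $\bar d$ on $B$ and $d_1$ off $B$.

Lemma 4.2(a) and Minkowski's inequality give $\|W\|_p\le C_p(\ln\lambda)/n$ for every $p$. Since $E(W-\eta\rho)_+\le EW^p/(\eta\rho)^{p-1}$, the quantity $nE(W-\eta\rho)_+$ is negligible.

On $B$ we have $A_J\le(1-2\eta)\rho+Q$. By (5.1),

$$\{L(F,\bar d)-\Lambda\}1(B)\le Q+(W-\eta\rho)_++\rho1(N_0).$$

Thus (3.5) holds for all $F\in\Theta$, and $d^*$ is minimax by Lemma 3.2.

To prove (5.6), put $A_*=\min(\rho,A_1,\dots,A_k)$ and $N=S^c\cup N_1\cup\dots\cup N_k$. Under (3.4), $P_F(N)$ is negligible. On $B\setminus N$ we have $A_J\le A_*+2\eta\rho$. Off $B\cup N$ we have $\rho\le A_*+4\eta\rho$. Consequently, in all cases,

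$$L(F,d^*)\le A_*+4\eta\rho+\rho1(N)+Q+W+(\Lambda-\rho)_+.$$

By Lemma 3.1, Lemma 4.2(b) and (2.1),

$$E(\Lambda-\rho)_+=E\Lambda-\rho+E(\rho-\Lambda)_+\le r_n-\rho+\eta\rho+\rho P_F(N_0)=O(\eta\rho).$$

Taking expectations and using $A_j\le L(F,e_j)$ and (2.1), we obtain (5.6). $\square$

**Corollary 5.1.** *There is a single sequence of estimators $d_n^*$, minimax under (1.1) for every $n$, with the following properties.*

*(a) If $F(t)=t^\nu$ for some $\nu>0$, then $R(F,d_n^*)/r_n\to0$.*

*(b) If $F\in\Theta$ is Hölder continuous and $F(t)=c_0t(1+O(t^s))$ as $t\downarrow0$ for some $c_0,s>0$, then*

$$\limsup_{n\to\infty}\frac{R(F,d_n^*)}{r_n}\le\frac1{2s+1}.$$

*Proof:* For $n<n_0$ take $d_0$. Otherwise apply Theorem 5.2 to the following estimators. Let $e_1(t)=t^{\hat\nu}$, where $1/\hat\nu=-\frac1{n'}\sum_{i\le n'}\ln X_i$. Let $d_0'$ be the best invariant estimator based on the first $n'$ observations. For $2\le j\le\lambda$ and $h=e^{-j}$, put

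$$e_j(t)=\begin{cases}(t/h)\,d_0'(h),&t<h,\\ d_0'(t),&t\ge h.\end{cases}$$

In both (a) and (b), condition (3.4) holds for large $n$.

In case (a), $\delta=\nu/\hat\nu-1=O_P(n^{-1/2})$. By (2.2), $L(F,e_1)=\frac12\int_0^1(v^\delta-1)^2dv=O_P(1/n)$. So $E\min\{r_n,L(F,e_1)\}=o(r_n)$.

In case (b), take $j=\lceil\lambda/(2s+1)\rceil$. Uniformly in $t<h$,

$$F(t)/e_j(t)=1+O(h^s)+O_P((nh)^{-1/2}).$$

The loss over $(0,h)$ is therefore $O_P(h^{2s+1}+1/n)=O_P(1/n)$.

On $[h,1)$ the ratio $d_0'/F$ tends to $1$ uniformly in probability. This follows from $nF(h)\to\infty$ and Doob's inequality for the reverse martingale $G_{n'}(u)/u$, where $G_{n'}$ is the uniform empirical distribution function. The loss over $[h,1)$ is thus $(1+o_P(1))V$, where $V=\frac12\int_h^1(d_0'/F-1)^2dF$. Moreover,

$$EV\le\frac12\int_{F(h)}^1\Big(\frac1{n'u}+\frac1{(n'u)^2}\Big)du=(1+o(1))\frac{r_n}{2s+1}.$$

Hence $E\min\{r_n,L(F,e_j)\}\le(1+o(1))r_n/(2s+1)$. Both assertions now follow from (5.6). $\square$

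**Remark 5.2.** The estimators $d^*$ split the sample, but they can be replaced by functions of the order statistics. Average $1/d^*$ over all permutations of the observations and take the reciprocal. The result takes values in $\mathscr A$, and its risk is no larger because $l(x,y)$ is convex in $1/y$.

**Remark 5.3.** Although $d_0$ is best invariant and minimax under both entropy losses, the unbounded gain of Theorem 5.1 does not occur under (1.2). We show this by a two-point argument of the kind used by Brown and Low (1996).

The proof of Lemma 2.1 gives $L_2(F,d)=\frac n2\|F\circ q-\iota\|_*^2$, where $\|f\|_*^2=\int_0^1f^2/(v(1-v))\,dv$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence shows that the risk of $d_0$ under $L_2$ is at most $n/(n+3)<1$.

By invariance let $F_0$ be uniform, and let $n\ge64$. Put $\varphi(t)=\min(t,1-t)$ and $F_1=F_0+8n^{-1/2}\varphi$. Since $\varphi$ is 1-Lipschitz and $\|\varphi\|_*^2=2\ln2-1>1/4$,

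$$\sqrt{2L_2(F_1,d)}\ge4-2\sqrt{2L_2(F_0,d)}.$$

So $L_2(F_1,d)\ge2$ off the event $U=\{L_2(F_0,d)>1/2\}$. If $d$ is minimax under $L_2$, it follows that $P_{F_1}(U)\ge1/2$. The Cauchy–Schwarz inequality then gives $1/4\le(1+64/n)^nP_{F_0}(U)$. Hence every minimax estimator has $E_{F_0}L_2(F_0,d)\ge e^{-64}/8$, whereas the minimax risk is less than $1$.

## References

Aggarwal OP (1955) Some minimax invariant procedures for estimating a cumulative distribution function. Ann. Math. Statist. 26:450–462

Bickel PJ (1983) Minimax estimation of the mean of a normal distribution subject to doing well at a point. In: Recent advances in statistics. Academic Press, New York, 511–528

Brown LD (1988) Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs. Ann. Statist. 16:1567–1593

Brown LD, Low MG (1996) A constrained risk inequality with applications to nonparametric functional estimation. Ann. Statist. 24:2524–2535

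Efron B, Morris C (1971) Limiting the risk of Bayes and empirical Bayes estimators. Part I: the Bayes case. J. Amer. Statist. Assoc. 66:807–815

Ehm W, Gneiting T, Jordan A, Krüger F (2016) Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. J. Roy. Statist. Soc. Ser. B 78:505–562

Erdős P, Hajnal A, Rado R (1965) Partition relations for cardinal numbers. Acta Math. Acad. Sci. Hungar. 16:93–196

George EI (1986) Minimax multiple shrinkage estimation. Ann. Statist. 14:188–205

Ghosh M, Yang MC (1988) Simultaneous estimation of Poisson means under entropy loss. Ann. Statist. 16:278–291

Golubev GK, Levit BY (1996) On the second order minimax estimation of distribution functions. Math. Methods Statist. 5:1–31

Gravin N, Sun E, Tang ZG (2022) Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. arXiv:2204.01418

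Hodges JL, Lehmann EL (1952) The use of previous experience in reaching statistical decisions. Ann. Math. Statist. 23:396–407

Jafari Jozani M, Leblanc A, Marchand É (2014) On continuous distribution functions, minimax and best invariant estimators, and integrated balanced loss functions. Canad. J. Statist. 42:470–486

Jakobsen SK, Sørensen TB, Conitzer V (2015) Timeability of extensive-form games. arXiv:1502.03430

James W, Stein C (1961) Estimation with quadratic loss. Proc. 4th Berkeley Symp. Math. Statist. Probab. 1:361–379

Klein T, Rio E (2005) Concentration around the mean for maxima of empirical processes. Ann. Probab. 33:1060–1077

Mohammadi L, van Zwet WR (2002) Minimax invariant estimation of a continuous distribution function under entropy loss. Metrika 56:31–42

Reiss RD (1981) Nonparametric estimation of smooth distribution functions. Scand. J. Statist. 8:116–119

Schervish MJ (1989) A general method for comparing probability assessors. Ann. Statist. 17:1856–1879

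Yu Q (1989) Inadmissibility of the empirical distribution function in continuous invariant problems. Ann. Statist. 17:1347–1359

Yu Q (1992) Minimax invariant estimator of a continuous distribution function. Ann. Inst. Statist. Math. 44:729–735

Yu Q, Chow MS (1991) Minimaxity of the empirical distribution function in invariant estimation. Ann. Statist. 19:935–951
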